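\documentclass[letterpaper, 10 pt, conference]{ieeeconf}
\IEEEoverridecommandlockouts
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amsfonts,amssymb}

\newcommand{\End}{\hfill $\square$}
\newcommand{\R}{\mathbb{R}}
\newcommand{\U}{\mathbb{U}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator*{\argmin}{arg\,min}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{remark}{Remark}
\newtheorem{assumption}{Assumption}

\title{Order-free Data-driven Predictive Control\\ of Passive Linear Systems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle
\thispagestyle{empty}
\pagestyle{empty}

\begin{abstract}
Data-driven predictive control usually needs persistently exciting data and a bound on the system order. We show that passivity can replace both. We construct a convex predictive controller with a supply-rate objective that starts without any data. It applies to every passive linear time-invariant system with $m$ ports, of finite or infinite order, whose sampled feedthrough is at most a known $\delta$. It respects any closed convex input constraint with the origin in its interior. For an input weight $\rho>0$ and a compatible Huber-type output cost, the closed-loop cost is at most a plant-independent multiple of the initial energy plus the disturbance energy. This covers arbitrary measurement noise and input disturbances within half the actuator range. For matched weights, $\rho\geq300m\delta$, and no disturbances, the cost is at most $1+1300m\delta/\rho$ times the initial energy. Even without input constraints, no deterministic controller guarantees a factor below $1+m\delta/(2\rho)$, whereas knowing the plant and its state gives the factor $1$. The proofs rest on a substitute for the fundamental lemma that involves energy instead of order. The controller stores its entire past.
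\end{abstract}

\section{Introduction}

Willems' fundamental lemma \cite{Willems2005} allows predictive controllers to be built directly from recorded trajectories \cite{Coulson2019,Berberich2021}. It requires a controllable plant and an input that is persistently exciting to a degree determined by the plant order. The predictor also needs an initialization window that covers the lag. Flexible structures, transmission lines, and large networks have no useful order bound. It is therefore natural to ask whether a physical property can take its place.

Passivity is the obvious candidate. Pan, Molodchyk, Itani, and Faulwasser \cite{Pan2026} combine the fundamental lemma with the passivity-preserving sampling of \cite{Stramigioli2005} and with the supply-rate objective of \cite{Schaller2021}. Using the data-based passivity test of \cite{Romer2019}, they obtain a convex problem, and they prove output convergence. Their guarantee assumes exact and persistently exciting offline data, controllability, a lag bound, and a feasible terminal constraint. Guarantees under noise are left open.

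In continuous time, a passive plant can be damped without a model, even through a bounded input \cite{Slemrod1989}. Sampling removes this option. The averaged output becomes available only after the input has been applied, and delayed damping can inject energy \cite{Datko1988,Colgate1997}. The controller thus has to predict the output of the plant.

Adaptive control offers several ways to do without a model. Self-tuning regulators \cite{Goodwin1980}, including input-constrained ones \cite{Zhang1987}, are classically analyzed under an order bound. Universal searches \cite{Martensson1985,Logemann1992} avoid this bound but give no uniform transient guarantee. For general systems of order $n$, the worst-case transient cost is $2^{\Omega(n)}$ \cite{Chen2021}, and the finite-gain design of \cite{Ghai2021} for fully actuated systems is accordingly exponential in $n$. For prediction alone, sublinear error bounds independent of $n$ are known for marginally stable systems whose eigenvalue arguments are restricted \cite{Marsden2025,Marsden2026}. Lossless plants need not satisfy such restrictions. We are not aware of an earlier sampled-data controller with bounded inputs and a guarantee that is uniform over passive plants of all orders.

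This paper provides one. Throughout, the plant is linear, time-invariant, and passive with $m$ ports, and $\delta$ is a known bound on its sampled feedthrough. We make three contributions.
i) We construct a least-squares predictor whose total squared error is bounded by the initial energy and the squared $\ell_2$ norms of the input and the disturbances. The constants depend only on $m$ and $\delta$, and the input is arbitrary (Theorem~\ref{thm:pred}).
ii) For a positive input weight and a compatible output cost, we derive a convex predictive controller with a plant-independent finite gain under convex input constraints. Input disturbances must lie within half the actuator range (Theorem~\ref{thm:gain}). If $\delta$ is unknown, a variant still achieves convergence under square-summable disturbances (Theorem~\ref{thm:noprior}).
iii) We determine the price of not knowing the plant. For matched weights, input weight $\rho\geq300m\delta$, unconstrained inputs, and no disturbances, the best worst-case ratio of cost to initial energy among deterministic controllers is $1+\Theta(m\delta/\rho)$ (Theorems~\ref{thm:gain} and~\ref{thm:lower}).
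In contrast to \cite{Pan2026}, we penalize the input and impose no output constraints.

Section~\ref{sec:pre} fixes the setting. Section~\ref{sec:main} develops the predictor, the controller, and the closed-loop guarantees. Section~\ref{sec:example} constructs a worst-case plant, and Section~\ref{sec:con} gives conclusions.

\section{Preliminaries}\label{sec:pre}

We write $|\cdot|$ for the Euclidean norm, and $\|\cdot\|$ and $\|\cdot\|_\mathrm{F}$ for the spectral and Frobenius norms of matrices. For a sequence $s$, let $\|s\|_k^2\doteq\sum_{j=0}^k|s_j|^2$ and $\|s\|_{-1}\doteq0$. Sequences vanish at negative times and are identified with power series $s(z)=\sum_js_jz^j$, so that convolution $*$ becomes multiplication. If $\|h(z)\|\leq M$ for $|z|<1$, then $\|h*s\|_k\leq M\|s\|_k$ for all $k$.

Consider an unknown passive system $\dot x=Ax+Bu$, $y=Cx+D_\mathrm{c}u$ with storage function $S\geq0$. Hold the input constant on intervals of length $T_s$ and average the output over the same intervals. The supplied energy per interval is then $T_s$ times the product of the two samples. Hence the sampled system is passive with storage $S/T_s$ \cite{Stramigioli2005}, \cite[Lemma~1]{Pan2026}.

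We use only its input-output description
\begin{equation}\label{eq:plant}
\bar y_k=\sum_{j=0}^kG_j\bar u_{k-j}+d_k,\qquad \bar u_k,\bar y_k\in\R^m,
\end{equation}
where $d$ is the free response and $D\doteq G_0$ is the feedthrough.

\begin{assumption}[Passivity]\label{ass:passive}
There is an unknown $E\geq0$ such that $\sum_{k=0}^T\bar u_k^\top\bar y_k\geq-E$ for all $T$ and all input sequences $\bar u$ of \eqref{eq:plant}. \End
\end{assumption}

For a sampled system this holds with $E=S(x(0))/T_s$, and we call $E$ the initial energy. The assumption also covers infinite-dimensional state spaces. It involves no controllability, observability, or stability margin.

\begin{assumption}[Feedthrough]\label{ass:delta}
A number $\delta>0$ with $\|D\|\leq\delta$ is known. \End
\end{assumption}

For example, let $D_\mathrm{c}=0$ and $S(x)=\frac12x^\top Px$. Then $C=B^\top P$ and $A^\top P+PA\preceq0$, so $\|Ce^{At}B\|\leq\|CB\|$ for $t\geq0$. Integrating twice shows that
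\begin{equation}\label{eq:delta}
\delta=T_s\|CB\|/2
\end{equation}
is a valid bound, whatever the matrix $A$.

Scaling $\bar u$ in Assumption~\ref{ass:passive} shows that the block Toeplitz matrices formed from $G_j$ have positive semidefinite symmetric parts. Their $2\times2$ principal blocks give $\|G_j\|\leq2\|D\|$. Testing them with $(\bar z^k\xi)_{k\geq0}$, $\xi\in\mathbb C^m$, gives
\begin{equation}\label{eq:PR}
G(z)+G(z)^*\succeq0,\qquad|z|<1.
\end{equation}

The controller commands $u_k$ and measures $y_k$, where
\begin{equation}\label{eq:noise}
\bar u_k=u_k+p_k,\qquad y_k=\bar y_k+v_k.
\end{equation}
The disturbances $p$ and $v$ are unknown deterministic sequences. The input $u_k$ may depend on $y_0,\dots,y_{k-1}$ only. It must lie in a closed convex set $\U\subseteq\R^m$ that contains the origin in its interior.

\begin{remark}[Prediction horizon]\label{rem:lift}
Stacking $N$ consecutive samples turns \eqref{eq:plant} into a system of the same form. It has $Nm$ ports, the same $E$, the constraint set $\U^N$, and feedthrough at most $(2N-1)\delta$. All results below apply to this lifted system. One step is then a horizon of $N$ samples, and all $N$ planned inputs are applied. Receding horizons are addressed in Remark~\ref{rem:filter}. \End
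\end{remark}

\begin{remark}[Linear controllers fail]
The obstruction mentioned in the introduction is present already for $m=1$. Let $u=\kappa(z)y$ be a rational controller with $\kappa(0)=0$ that internally stabilizes all passive plants of order at most two with $D\leq\delta$. The plant $G=0$ forces $\kappa$ to be stable, and an integrator forces $\kappa\neq0$. Since $\operatorname{Re}\kappa$ has zero mean on the unit circle, $\operatorname{Re}\kappa(\zeta)>0$ for some nonreal $\zeta$ with $|\zeta|=1$. Take the lossless oscillator $G(z)=\varepsilon\frac{\zeta+z}{\zeta-z}+\varepsilon\frac{\bar\zeta+z}{\bar\zeta-z}$. Then $1-\kappa G$ vanishes at $z=\zeta(1-2\varepsilon\kappa(\zeta))+O(\varepsilon^2)$. For small $\varepsilon>0$ this point lies in the open unit disc, so the loop is unstable. \End
\end{remark}

\section{Order-free Data-Driven Predictive Control}\label{sec:main}

Set $\beta\doteq4m\delta^2$ and
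\begin{align*}
W_k&\doteq2\delta E+\beta\|p\|_k^2+\|v\|_k^2,\\
Z_k&\doteq W_k+\beta\|u\|_k^2.
\end{align*}
The quantities $W_k$ and $Z_k$ serve only for the analysis.

\subsection{An order-free predictor}

We predict each output component $y^i$ from all inputs and from its own entire past. The regressor is
\[
\varphi_k^i\doteq\bigl(\sqrt\beta u_k,\dots,\sqrt\beta u_0,0,\dots;\;y^i_{k-1},\dots,y_0^i,0,\dots\bigr)\in\ell_2.
\]
Up to scaling and ordering, $\varphi_0^i,\dots,\varphi_{k-1}^i$ are the columns of a zero-padded Hankel matrix of the online data. Given parameters $\theta_k=(\theta_k^1,\dots,\theta_k^m)$, we predict $\hat y_k^i\doteq\langle\theta_k^i,\varphi_k^i\rangle$. This prediction is affine in the current input:
\begin{equation}\label{eq:pred}
\hat y_k=\hat f_k+\hat D(\theta_k)u_k,\qquad e_k\doteq y_k-\hat y_k.
\end{equation}
Here the $i$th row of $\hat D(\theta)$ is $\sqrt\beta$ times the first $m$ entries of $\theta^i$. Passivity enters through the closed convex set
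\[
\mathcal C\doteq\bigl\{\theta:\ \hat D(\theta)+\hat D(\theta)^\top\succeq0,\ \ |\theta^i|^2\leq8\ \ \forall i\bigr\}.
\]
For $\lambda>0$, define
\begin{align*}
H_k^i(\lambda)&\doteq\lambda I+\sum_{j<k}\varphi_j^i(\varphi_j^i)^\top,\\
\Lambda_k^i(\lambda)&\doteq1+\langle\varphi_k^i,H_k^i(\lambda)^{-1}\varphi_k^i\rangle.
\end{align*}
Start from $\theta_0=0$ and $\lambda_{-1}=0$. After measuring $y_k$, set
\begin{subequations}\label{eq:update}
\begin{align}
\lambda_k&\doteq\inf\bigl\{\lambda>\lambda_{k-1}:\ \max_i\Lambda_k^i(\lambda)\leq16\bigr\},\label{eq:lambda}\\
\theta_{k+1}&\doteq\argmin_{\theta\in\mathcal C}\ \sum_{i=1}^m\Bigl(|\theta^i-\theta_k^i|^2_{H_k^i(\lambda_k)}\notag\\
&\hspace{28mm}+\bigl(y_k^i-\langle\theta^i,\varphi_k^i\rangle\bigr)^2\Bigr),\label{eq:theta}
\end{align}
\end{subequations}
where $|a|_H^2\doteq\langle a,Ha\rangle$. We have $\lambda_k=0$ only while all regressors have been zero, and in that case we set $\theta_{k+1}=0$. The entries of $\theta_{k+1}$ at lags beyond $k$ vanish, so \eqref{eq:theta} is a finite-dimensional convex problem.

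This regression always has more unknowns than equations. Nevertheless, its total error admits a bound with no dependence on the order and no explicit dependence on time.

\begin{theorem}[Order-free prediction]\label{thm:pred}
Suppose Assumptions~\ref{ass:passive}--\ref{ass:delta} hold. For all sequences $u,p,v$ and all $T\geq0$, the predictor \eqref{eq:pred}--\eqref{eq:update} satisfies
\begin{equation}\label{eq:predbound}
\|e\|_T^2\leq2500\,m\,Z_T.
\end{equation}
Moreover, for every $\Omega>W_T$ there is $k_0\in\{0,\dots,T+1\}$ such that
\begin{equation}\label{eq:scales}
\|e\|^2_{k_0-1}\leq900m\Omega,\quad
\sum_{k=k_0}^T\frac{|e_k|^2}{\Omega+\beta\|u\|_k^2}\leq3600m.
\end{equation}
\End
\end{theorem}

The proof needs two lemmas. The first replaces the characteristic polynomial, whose coefficients can be exponentially large in the order, by a uniformly bounded filter. We obtain it by terminating all ports with resistors.

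\begin{lemma}[Bounded annihilator]\label{lem:filter}
Suppose Assumptions~\ref{ass:passive}--\ref{ass:delta} hold. Fix $i$, and let $g(z)$ be the $i$th row of $G(z)$. There is a real scalar sequence $c$ with $c_0=1$ such that
\begin{align}
|c(z)|^2+|c(z)g(z)|^2/\beta&\leq8,\qquad|z|<1,\label{eq:c1}\\
\|c*d^i\|_k^2&\leq16\delta E,\qquad k\geq0.\label{eq:c2}
\end{align}
\End
\end{lemma}

\begin{proof}
Let $K$ be diagonal with $K_{ii}=1/(2\delta)$ and $K_{jj}=1/(2m\delta)$ for $j\neq i$. Then $\tr K\leq1/\delta$. Put $F(z)\doteq K^{1/2}G(z)K^{1/2}$. By \eqref{eq:PR},
\[
(I+F)^*(I+F)\succeq I+F^*F .
\]
In particular, all singular values of $I+F$ are at least one. It follows that
\begin{equation}\label{eq:det}
|\det(I+F)|^2\geq\max\bigl\{1+\|F\|_\mathrm{F}^2,\ \|I+F\|^2\bigr\}.
\end{equation}
The nuclear norm of $F(0)$ is at most $\|K^{1/2}\|_\mathrm{F}^2\|D\|\leq1$. Since it bounds the sum of the moduli of the eigenvalues, $|\det(I+F(0))|^2\leq\exp(2)<8$. Define
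\[
c(z)\doteq\frac{\det(I+F(0))}{\det(I+F(z))}.
\]
This function is analytic in the disc, has real coefficients, and satisfies $c(0)=1$. By \eqref{eq:det},
\[
|c|^2(1+\|F\|_\mathrm{F}^2)\leq8,\qquad\|c\,(I+F)\|^2\leq8.
\]
The $i$th row of $F$ has squared norm at least $|g|^2/\beta$, which proves \eqref{eq:c1}.

Now apply the feedback $\bar u=-K\bar y$ to \eqref{eq:plant}. It is well posed because $I+DK$ is similar to $I+F(0)$. Let $r$ be the resulting output. Assumption~\ref{ass:passive} gives $\|K^{1/2}r\|_k^2\leq E$, and \eqref{eq:plant} gives $K^{1/2}d=(I+F)*K^{1/2}r$. Hence $\|c*K^{1/2}d\|_k^2\leq8E$. Taking the $i$th component proves \eqref{eq:c2}.
\end{proof}

With this filter, define the comparison parameter
\[
\theta_\star^i\doteq\bigl((c*g)_0/\sqrt\beta,\,(c*g)_1/\sqrt\beta,\dots;\,-c_1,-c_2,\dots\bigr).
\]
Parseval's identity and \eqref{eq:c1} give $|\theta_\star^i|^2\leq8$. Since $c_0=1$, we have $\hat D(\theta_\star)=D$. Thus $\theta_\star\in\mathcal C$. By \eqref{eq:plant} and \eqref{eq:noise}, its residual $n_k^i\doteq y_k^i-\langle\theta_\star^i,\varphi_k^i\rangle$ is
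\[
n^i=c*y^i-c*g*u=c*(d^i+g*p+v^i).
\]
Lemma~\ref{lem:filter} therefore yields
\begin{equation}\label{eq:residual}
\begin{aligned}
\|n^i\|_k&\leq\sqrt8\,\bigl(\sqrt{2\delta E}+\sqrt\beta\|p\|_k+\|v\|_k\bigr),\\
\|n\|_k^2&\leq24mW_k.
\end{aligned}
\end{equation}

The same filter can also be applied to the \emph{columns} of the Hankel matrix. This gives our substitute for the fundamental lemma: the newest window of data is a bounded combination of earlier windows, up to an error controlled by energy.

\begin{lemma}[Order-free fundamental lemma]\label{lem:fund}
Suppose Assumptions~\ref{ass:passive}--\ref{ass:delta} hold, and let $c$ be as in Lemma~\ref{lem:filter}. For all $u,p,v$ and all $k$,
\begin{equation}\label{eq:fund}
\Bigl|\varphi_k^i+\sum_{j=1}^kc_j\varphi_{k-j}^i\Bigr|^2\leq32Z_k,\qquad\sum_{j=0}^kc_j^2\leq8.
\end{equation}
Consequently, $\Lambda_k^i(\lambda)\leq8+32Z_k/\lambda$ and $\lambda_k\leq4Z_k$. \End
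\end{lemma}

\begin{proof}
The bound on $c$ follows from \eqref{eq:c1}. By the shift structure of the regressors, the squared norm in \eqref{eq:fund} equals
\[
\beta\|c*u\|_k^2+\|c*y^i\|_{k-1}^2 .
\]
Here $c*y^i=c*g*u+n^i$. By \eqref{eq:c1}, the map $u\mapsto(\sqrt\beta\,c*u,\ c*g*u)$ has gain at most $\sqrt{8\beta}$. Together with \eqref{eq:residual}, this bounds the squared norm by
\[
8\bigl(\sqrt\beta\|u\|_k+\sqrt{2\delta E}+\sqrt\beta\|p\|_k+\|v\|_k\bigr)^2\leq32Z_k.
\]
Next, the ridge regression identity
\[
\Lambda_k^i(\lambda)=1+\min_{a\in\R^k}\Bigl\{|a|^2+\frac1\lambda\Bigl|\varphi_k^i+\sum_{j=1}^ka_j\varphi^i_{k-j}\Bigr|^2\Bigr\},
\]
evaluated at $a_j=c_j$, gives the bound on $\Lambda_k^i$. Thus every $\lambda>4Z_k$ satisfies the inequality in \eqref{eq:lambda}. Since $Z_k$ is nondecreasing, $\lambda_k\leq4Z_k$ follows by induction.
\end{proof}

\emph{Proof of Theorem~\ref{thm:pred}:}
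Define
\begin{align*}
V_k&\doteq\textstyle\sum_i|\theta_\star^i-\theta_k^i|^2_{H_k^i(\lambda_k)},\\
V_k^+&\doteq\textstyle\sum_i|\theta_\star^i-\theta_{k+1}^i|^2_{H_{k+1}^i(\lambda_k)}.
\end{align*}
Let $\lambda_k>0$, and let $\Phi$ be the objective in \eqref{eq:theta}. Its Hessian has the diagonal blocks $2H^i_{k+1}(\lambda_k)$. Optimality over the convex set $\mathcal C\ni\theta_\star$ therefore gives $\Phi(\theta_\star)\geq\Phi(\theta_{k+1})+V_k^+$. We have $\Phi(\theta_\star)=V_k+|n_k|^2$, and the unconstrained minimum of $\Phi$ is $\sum_i(e_k^i)^2/\Lambda_k^i(\lambda_k)$. Hence
\begin{equation}\label{eq:step}
V_k^++\frac{|e_k|^2}{\max_i\Lambda_k^i(\lambda_k)}\leq V_k+|n_k|^2 .
\end{equation}
By \eqref{eq:lambda}, the denominator may be replaced by $16$. In that form the inequality also holds if $\lambda_k=0$, since then $e_k=n_k$ and $V_k=V_k^+=0$.

Because $|\theta_\star^i-\theta_k^i|^2\leq32$, we have $V_0\leq32m\lambda_0$ and $V_{k+1}\leq V_k^++32m(\lambda_{k+1}-\lambda_k)$. Summation gives
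\begin{subequations}
\begin{align}
V_k&\leq32m\lambda_k+\|n\|_{k-1}^2,\label{eq:sumV}\\
\|e\|_k^2/16&\leq32m\lambda_k+\|n\|_k^2.\label{eq:sume}
\end{align}
\end{subequations}
Inserting $\lambda_T\leq4Z_T$ and \eqref{eq:residual} into \eqref{eq:sume} yields $\|e\|_T^2\leq2432mZ_T$. This proves \eqref{eq:predbound}.

For \eqref{eq:scales}, let $k_0$ be the first $k\leq T$ with $\lambda_k\geq\Omega$, or $k_0=T+1$ if there is none. Then \eqref{eq:sume} gives $\|e\|^2_{k_0-1}\leq896m\Omega$. Now suppose $k_0\leq T$. The operator $H^i_{k+1}(\lambda)/\lambda$ is nonincreasing in $\lambda$, so $V_{k+1}/\lambda_{k+1}\leq V_k^+/\lambda_k$ for $k\geq k_0$. Divide \eqref{eq:step} by $\lambda_k$, sum, and use \eqref{eq:sumV} at $k_0$ to obtain
\[
\sum_{k=k_0}^T\frac{|e_k|^2}{16\lambda_k}\leq32m+\frac{\|n\|_T^2}{\Omega}\leq56m.
\]
Since $\lambda_k\leq4(\Omega+\beta\|u\|_k^2)$, the claim follows. \hfill$\blacksquare$

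Inequality \eqref{eq:step} is the standard one for projected least squares \cite{GoodwinSin1984,Hazan2007}. The link between $\Lambda_k^i$ and the energy of a filtered signal is familiar from fast least-squares filtering \cite{Cioffi1984}. Filtering the output by a monic sequence also underlies \cite{Marsden2025}. The new step is that passivity supplies one filter which bounds $\theta_\star$, $n$, and $\Lambda_k^i$ simultaneously, for every order and every input.

\subsection{Convex formulation of the optimal control problem}

Choose weights $0<\rho\leq\mu$, which we call \emph{matched} if $\rho=\mu$. Define
\begin{align*}
q(y)&\doteq\max_{a\in\U}\,\bigl(-a^\top y-\mu|a|^2\bigr),\\
\ell(u,y)&\doteq u^\top y+\rho|u|^2+q(y).
\end{align*}
Thus $\ell$ consists of the supply rate, an input penalty, and an output penalty. We have $0\leq q(y)\leq|y|^2/(4\mu)$, and the upper bound is attained whenever $-y/(2\mu)\in\U$. In particular, $q$ is quadratic near the origin, and everywhere if $\U=\R^m$. If $\U$ is a box, $q$ is a sum of Huber functions.

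The function $q$ is convex and differentiable. The maximizer in its definition is $-\nabla q(y)$, and $\nabla q$ is Lipschitz with constant $1/(2\mu)$. From $\frac12\U\subseteq\U$ we get $q(2y)\leq4q(y)$, and hence
\begin{equation}\label{eq:qtri}
q(y+s)\leq2q(y)+|s|^2/(2\mu).
\end{equation}

At time $k$, the controller applies the solution of the optimal control problem (OCP)
\begin{equation}\label{eq:OCP}
\min_{u\in\U}\ \ell\bigl(u,\hat f_k+\hat D(\theta_k)u\bigr).
\end{equation}
For the lifted system of Remark~\ref{rem:lift}, this minimizes the predicted supply plus the two penalties over $N$ samples. There is no terminal constraint.

\begin{proposition}[Convexity and feasibility]\label{pro:ocp}
Problem \eqref{eq:OCP} is feasible and strongly convex, and its optimal value is nonpositive. \End
\end{proposition}

\begin{proof}
Write $\hat y(u)=\hat f_k+\hat D(\theta_k)u$. Feasibility is clear, and strong convexity follows from $\theta_k\in\mathcal C$ and $\rho>0$. The affine map $a\mapsto\hat y(a)+2\mu a$ is strongly monotone. By Stampacchia's theorem, there is $a\in\U$ with
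\[
(\hat y(a)+2\mu a)^\top(a'-a)\geq0\qquad\forall a'\in\U.
\]
This says that $a$ attains the maximum defining $q(\hat y(a))$. Hence $\ell(a,\hat y(a))=(\rho-\mu)|a|^2\leq0$.
\end{proof}

Our analysis uses only the sign of the accumulated predicted cost. We call a controller \emph{admissible} if, for all $k$,
\begin{equation}\label{eq:budget}
u_k\in\U,\qquad\tau_k\doteq-\sum_{j=0}^k\ell(u_j,\hat y_j)\geq0.
\end{equation}
By Proposition~\ref{pro:ocp}, the controller \eqref{eq:OCP} is admissible.

\begin{remark}[Receding horizons]\label{rem:filter}
Condition \eqref{eq:budget} is a convex constraint on $u_k$, and by Proposition~\ref{pro:ocp} it is always feasible. It can be imposed on the first input of any receding-horizon scheme whose remaining constraints are soft. The guarantees below then hold whatever objective and offline data that scheme uses. This is in the spirit of passivity constraints \cite{Raff2007} and energy monitoring \cite{Hannaford2002}, with the predicted output in place of the true one. \End
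\end{remark}

\subsection{Closed-loop guarantees}

We measure performance by the cost of the true output,
\[
J_T\doteq\sum_{k=0}^T\bigl(\rho|u_k|^2+q(\bar y_k)\bigr).
\]

\begin{theorem}[Plant-independent gain]\label{thm:gain}
Suppose Assumptions~\ref{ass:passive}--\ref{ass:delta} hold and $-2p_k\in\U$ for all $k$. Consider any admissible controller based on \eqref{eq:pred}--\eqref{eq:update}, for instance \eqref{eq:OCP}. The following hold for all $T\geq0$.

i) There is a constant $\gamma$, depending only on $m,\delta,\rho,\mu$, such that
\[
J_T\leq\gamma\,\bigl(E+\|p\|_T^2+\|v\|_T^2\bigr).
\]

ii) If $\rho\geq300m\delta$, then, with an absolute constant $\gamma_0$,
\[
J_T\leq\gamma_0\,\bigl(E+\mu\|p\|_T^2+m\|v\|_T^2/\rho\bigr).
\]

iii) If $\mu=\rho\geq300m\delta$ and $p=v=0$, then
\[
J_T\leq\bigl(1+1300\,m\delta/\rho\bigr)E.\tag*{$\square$}
\]
\end{theorem}

\begin{proof}
\textit{Energy balance.}
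Let $R_k\doteq E+\sum_{j\leq k}\bar u_j^\top\bar y_j$, which is nonnegative, and set $R_{-1}=E$, $\tau_{-1}=0$. With $s\doteq e-v$ we have $\bar y=\hat y+s$. At each time,
\[
\bar u^\top\bar y=\ell(u,\hat y)-\rho|u|^2-q(\hat y)+u^\top s+p^\top\hat y+p^\top s.
\]
Choosing $a=-2p$ in the definition of $q$ gives $p^\top\hat y\leq\frac12q(\hat y)+2\mu|p|^2$. Young's inequality gives
\[
u^\top s+p^\top s\leq\tfrac\rho2|u|^2+\tfrac\rho2|p|^2+|s|^2/\rho .
\]
Put $B_k\doteq E+3\mu\|p\|_k^2+2\|v\|_k^2/\rho$. Summing over time yields
\begin{equation}\label{eq:energy}
R_k+\tau_k+\frac12\sum_{j=0}^k\bigl(\rho|u_j|^2+q(\hat y_j)\bigr)\leq B_k+\frac2\rho\|e\|_k^2 .
\end{equation}
All terms on the left are nonnegative. With \eqref{eq:qtri}, we obtain
\begin{equation}\label{eq:Jbound}
J_T\leq5B_T+9\|e\|_T^2/\rho.
\end{equation}
It remains to bound the prediction error in closed loop.

\textit{Part i).}
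Fix $T$ and $\Omega>W_T$. The constants $a_1,a_2,a_3$ below depend only on $m,\delta,\rho,\mu$. By \eqref{eq:energy},
\begin{equation}\label{eq:a1}
R_k+\tau_k+\|u\|_k^2\leq a_1\bigl(\Omega+\|e\|_k^2\bigr),\quad-1\leq k\leq T.
\end{equation}
We first bound $u_k$, for $0\leq k\leq T$, by the errors \emph{before} time $k$. Let $f_k\doteq\bar y_k-D\bar u_k$, which depends only on earlier inputs. Apply Assumption~\ref{ass:passive} with $\bar u_k$ replaced by $-f_k/(2\delta)$. This gives
\[
|f_k|^2\leq4\delta R_{k-1}.
\]
Next, consider the experiment that agrees with the closed loop before time $k$ and has $u_k=p_k=v_k=0$. Its prediction error at time $k$ is $f_k-\hat f_k$. Theorem~\ref{thm:pred} holds for arbitrary inputs, so
\[
|f_k-\hat f_k|^2\leq2500m\bigl(\Omega+\beta\|u\|_{k-1}^2\bigr).
\]
Finally, \eqref{eq:budget} and $\theta_k\in\mathcal C$ imply
\[
\tau_{k-1}\geq\ell(u_k,\hat y_k)\geq u_k^\top\hat f_k+\rho|u_k|^2\geq\frac\rho2|u_k|^2-\frac{|\hat f_k|^2}{2\rho}.
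\]
Combining these three bounds with \eqref{eq:a1} at time $k-1$ gives
\[
\Omega+\beta\|u\|_k^2\leq a_2\bigl(\Omega+\|e\|_{k-1}^2\bigr).
\]
With $\alpha_k\doteq|e_k|^2/(\Omega+\beta\|u\|_k^2)$, it follows that
\[
\Omega+\|e\|_k^2\leq(1+a_2\alpha_k)\bigl(\Omega+\|e\|^2_{k-1}\bigr).
\]
Iterating from $k_0$ to $T$ and using \eqref{eq:scales}, we get
\[
\|e\|_T^2\leq(1+900m)\exp(3600ma_2)\,\Omega\doteq a_3\Omega.
\]
Let $\Omega\downarrow W_T$ and insert the result into \eqref{eq:Jbound}.

\textit{Part ii).}
By \eqref{eq:energy}, $\|u\|_T^2\leq2B_T/\rho+4\|e\|_T^2/\rho^2$. The condition on $\rho$ gives $2500m\beta\leq\rho^2/9$. Thus \eqref{eq:predbound} implies
\[
\|e\|_T^2\leq2500mW_T+\tfrac29\rho B_T+\tfrac49\|e\|_T^2 ,
\]
so $\|e\|_T^2\leq4500mW_T+\frac25\rho B_T$. With $\eta\doteq m\delta/\rho\leq1/300$,
\[
mW_T/\rho=2\eta E+4\eta^2\rho\|p\|_T^2+m\|v\|_T^2/\rho .
\]
The claim now follows from \eqref{eq:Jbound}.

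\textit{Part iii).}
For $\mu=\rho$ we have $\ell(u,y)\geq0$ for all $u\in\U$, with equality only if $u=-\nabla q(y)$. Hence \eqref{eq:budget} forces $\ell(u_k,\hat y_k)=0$ and $u_k=-\nabla q(\hat y_k)$. Therefore
\[
\ell(u_k,y_k)=q(y_k)-q(\hat y_k)-\nabla q(\hat y_k)^\top e_k\leq\frac{|e_k|^2}{4\rho}.
\]
By passivity, \eqref{eq:predbound}, and $\|u\|_T^2\leq J_T/\rho$,
\begin{align*}
J_T&=\sum_{k=0}^T\bigl(\ell(u_k,y_k)-u_k^\top y_k\bigr)\leq E+\frac{\|e\|_T^2}{4\rho}\\
&\leq(1+1250\eta)E+2500\eta^2J_T.
\end{align*}
For $\eta\leq1/300$, we have $1+1250\eta\leq(1+1300\eta)(1-2500\eta^2)$. This completes the proof.
\end{proof}

The constant in part i) is exponential in the design parameters, and we have not optimized the numerical constants. None of them depends on the plant or on $\U$.

If $p,v\in\ell_2$, then $u\in\ell_2$ and $q(\bar y_k)\to0$. Since $q$ is convex and quadratic near the origin, $\bar y\in\ell_2$ as well. For a finite-dimensional detectable sampled system, the state then tends to zero from every initial condition. Under persistent disturbances, the average cost is at most $\gamma$ times their average power.

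Part iii) has a direct sampled-data interpretation. Let $D_\mathrm{c}=0$, take $\delta$ from \eqref{eq:delta}, and let $\rho\geq150mT_s\|CB\|$. Then
\[
T_sJ_T\leq\bigl(1+650\,mT_s\|CB\|/\rho\bigr)S(x(0)).
\]
As $T_s\to0$, this approaches the guarantee $S(x(0))$ of ideal continuous-time damping. The convergence is uniform in $A$, so the plant may have any number of undamped modes near or above the Nyquist frequency. The cost involves the averaged outputs only.

Without constraints, the controller also competes with one that knows the plant and all future disturbances.

\begin{corollary}[Competitive ratio]
Let $\U=\R^m$ and $y=G*u+w$, where $G$ satisfies \eqref{eq:PR} and Assumption~\ref{ass:delta}, and $w$ is an arbitrary sequence. There is $\gamma'$, depending only on $m,\delta,\rho,\mu$, such that every admissible controller satisfies
\[
\|u\|_T^2+\|y\|_T^2\leq\gamma'\min_{u^\circ}\bigl(\|u^\circ\|_T^2+\|G*u^\circ+w\|_T^2\bigr)
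\]
for all $T$. \End
\end{corollary}

\begin{proof}
By \eqref{eq:PR}, Assumption~\ref{ass:passive} holds with $d=0$ and $E=0$. Let $y^\circ=G*u^\circ+w$. Then $y-y^\circ=G*(u-u^\circ)$. Apply Theorem~\ref{thm:gain}\,i) with $p=-u^\circ$ and $v=y^\circ$, and use $|y_k|^2\leq2|\bar y_k|^2+2|y_k^\circ|^2$.
\end{proof}

\subsection{Formulation for unknown feedthrough}

A uniform gain is impossible without some bound on $D$. To damp an integrator, a controller must eventually apply a first nonzero input. Adding a large static gain to the integrator changes neither $E$ nor the earlier data, but it makes the next output arbitrarily large. Convergence, however, needs no prior information beyond passivity.

\begin{theorem}[Convergence from passivity alone]\label{thm:noprior}
Suppose Assumption~\ref{ass:passive} holds, $p,v\in\ell_2$, and $-2p_k\in\U$ for all $k$. Choose any $\beta>0$, replace \eqref{eq:lambda} by any constant $\lambda_k=\lambda>0$, and drop the norm bounds from $\mathcal C$. Then every admissible controller, in particular \eqref{eq:OCP}, yields $u,\bar y\in\ell_2$. \End
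\end{theorem}

\begin{proof}
Take the filters of Lemma~\ref{lem:filter} for some $\delta'\geq\|D\|$ with $4m\delta'^2\geq\beta$, and form $\theta_\star$ with the chosen $\beta$. Then $\theta_\star\in\mathcal C$ has finite norm and $n\in\ell_2$. The proof of Lemma~\ref{lem:fund} gives $\Lambda_k^i(\lambda)\leq a(1+\|u\|_k^2)$ with a constant $a$ independent of $k$. Since now $V_{k+1}=V_k^+$, summing \eqref{eq:step} shows
\[
\sum_{k=0}^\infty\frac{|e_k|^2}{1+\|u\|_k^2}<\infty .
\]
We conclude with the absorption argument of \cite{Goodwin1980}. Choose $k_1$ such that the terms with $k>k_1$ sum to at most $\rho^2/8$. Then, for all $T$,
\[
\|e\|_T^2\leq\|e\|_{k_1}^2+\tfrac18\rho^2\bigl(1+\|u\|_T^2\bigr).
\]
Proposition~\ref{pro:ocp}, \eqref{eq:energy}, and \eqref{eq:Jbound} do not use Assumption~\ref{ass:delta}. By \eqref{eq:energy}, $\frac\rho2\|u\|_T^2\leq\frac\rho4\|u\|_T^2+O(1)$. Hence $u,e\in\ell_2$, and $J_T$ is bounded by \eqref{eq:Jbound}. As before, this implies $\bar y\in\ell_2$.
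\end{proof}

\section{A Worst-Case Example}\label{sec:example}

We now show that the excess cost in Theorem~\ref{thm:gain}\,iii) has the optimal order. Let $\mu=\rho$, $p=v=0$, and $\U=\R^m$, so that
\[
\ell(u,y)=\rho\,|u+y/(2\rho)|^2 .
\]
A controller that knows the plant and its state can enforce $\ell(u_k,y_k)=0$, as in Proposition~\ref{pro:ocp}. It therefore achieves $J_T\leq E$ on every passive plant.

For a rotation matrix $O\in\R^{m\times m}$, consider
\begin{equation}\label{eq:example}
x_{k+1}=O(x_k+u_k),\qquad y_k=2\delta x_k+\delta u_k.
\end{equation}
This plant is lossless with storage $\delta|x|^2$ and has $D=\delta I$. Let $E=\delta|x_0|^2$. If $J_\infty\doteq\lim_TJ_T$ is finite, then $u_k,y_k\to0$. In that case $x_k\to0$ and $\sum_ku_k^\top y_k=-E$. Thus every input sequence satisfies
\begin{equation}\label{eq:lossless}
J_\infty\geq E+\sum_{k=0}^\infty\ell(u_k,y_k).
\end{equation}
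In particular, the worst-case ratio of cost to initial energy under full knowledge is exactly one.

The plant \eqref{eq:example} arises by sampling. Write $O=e^{AT_s}$ with $A$ skew-symmetric and $\|A\|\leq\pi/T_s$. Then $\Gamma\doteq\int_0^{T_s}e^{At}\,\mathrm dt$ is invertible. Take $B=\Gamma^{-1}O$, $C=2\delta T_sB^\top$, and a skew-symmetric $D_\mathrm{c}$. The continuous-time system is lossless with storage $\delta T_s|x|^2$, and its sampled state equation is that of \eqref{eq:example}. Losslessness determines the sampled output equation up to the skew-symmetric part of the feedthrough, which a suitable $D_\mathrm{c}$ cancels.

\begin{theorem}[Price of not knowing the plant]\label{thm:lower}
Let $\U=\R^m$, $p=v=0$, and $\mu=\rho>0$, and fix $\delta,E>0$. For every deterministic controller in which $u_k$ depends only on $y_0,\dots,y_{k-1}$, there is a plant \eqref{eq:example} with $\delta|x_0|^2=E$ such that
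\[
J_\infty\geq\Bigl(1+\frac{m\delta}{2\rho}\Bigr)E.\tag*{$\square$}
\]
\end{theorem}

\begin{proof}
As in \cite{Chen2021}, we reveal the plant one direction at a time. Let $L=\lceil m/2\rceil$ and $w_k\doteq x_k+u_k$. For $k=0,\dots,L-1$, we construct $x_k$ and define $O$ as an isometry on $\operatorname{span}\{w_j:j<k\}$ with $Ow_j=x_{j+1}$.

At step $k$, the earlier outputs determine $u_k$. Since $2k<m$, there is a unit vector $\xi_k$ orthogonal to all $x_j$ and $u_j$ with $j<k$. Choose its sign so that $\xi_k^\top u_k\geq0$.

For $k=0$, set $\sigma_0=\sqrt{E/\delta}$ and $x_0=\sigma_0\xi_0$. For $k\geq1$, write $w_{k-1}=w'+w''$, where $w'$ lies in $\operatorname{span}\{w_j:j<k-1\}$ and $w''$ is orthogonal to this space. Set
\[
\sigma_k=|w''|,\qquad Ow''=\sigma_k\xi_k,\qquad x_k=Ow'+\sigma_k\xi_k.
\]
The previous range of $O$ is spanned by $x_1,\dots,x_{k-1}$ and is therefore orthogonal to $\xi_k$. Hence $O$ remains an isometry, and $\xi_k^\top x_k=\sigma_k$.

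The vector $\xi_k$ is also orthogonal to all $w_j$ with $j<k$. So $\sigma_{k+1}\geq\xi_k^\top w_k\geq\sigma_k$ whenever $k+1<L$, and $\sigma_k\geq\sigma_0$ throughout. It follows that
\[
\xi_k^\top\Bigl(u_k+\frac{y_k}{2\rho}\Bigr)\geq\frac{\delta\sigma_0}{\rho},\qquad\ell(u_k,y_k)\geq\frac{\delta E}{\rho}
\]
for all $k<L$. At the end, $O$ is prescribed on a proper subspace and can be extended to a rotation. The resulting fixed plant reproduces the constructed data, and \eqref{eq:lossless} gives the claim.
\end{proof}

For $\rho\geq300m\delta$, Theorems~\ref{thm:gain} and~\ref{thm:lower} place the optimal worst-case ratio between $1+m\delta/(2\rho)$ and $1+1300m\delta/\rho$. The lower bound uses plants of order $m$. Up to a constant factor in the excess cost, passive plants of arbitrary or infinite order are thus no harder to control than these.

\section{Conclusions}\label{sec:con}

For passive linear systems, energy can take over the role that the order plays in data-driven predictive control. Given a bound on the sampled feedthrough, one convex controller achieves a plant-independent gain under input constraints and noise, without offline data, excitation, or terminal constraints. For matched and sufficiently large weights, its worst-case excess cost has the optimal order $m\delta/\rho$. Without the feedthrough bound, convergence under square-summable disturbances is retained. The memory and the computation per step grow with time, and our results do not cover output constraints, intersample behavior, or nonlinear plants. Bounded-memory implementations and the optimal constant in the excess cost remain open.

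\begin{thebibliography}{99}

\bibitem{Willems2005}
J.~C. Willems, P.~Rapisarda, I.~Markovsky, and B.~L.~M. De~Moor, ``A note on persistency of excitation,'' \emph{Syst. Control Lett.}, vol.~54, no.~4, pp.~325--329, 2005.

\bibitem{Coulson2019}
J.~Coulson, J.~Lygeros, and F.~D\"orfler, ``Data-enabled predictive control: In the shallows of the DeePC,'' in \emph{Proc. European Control Conf.}, 2019, pp.~307--312.

\bibitem{Berberich2021}
J.~Berberich, J.~K\"ohler, M.~A. M\"uller, and F.~Allg\"ower, ``Data-driven model predictive control with stability and robustness guarantees,'' \emph{IEEE Trans. Autom. Control}, vol.~66, no.~4, pp.~1702--1717, 2021.

\bibitem{Pan2026}
G.~Pan, O.~Molodchyk, M.~Itani, and T.~Faulwasser, ``Towards passivity-informed data-driven predictive control,'' arXiv:2611.12531, 2026.

\bibitem{Stramigioli2005}
S.~Stramigioli, C.~Secchi, A.~J. van~der Schaft, and C.~Fantuzzi, ``Sampled data systems passivity and discrete port-Hamiltonian systems,'' \emph{IEEE Trans. Robot.}, vol.~21, no.~4, pp.~574--587, 2005.

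\bibitem{Schaller2021}
M.~Schaller, F.~Philipp, T.~Faulwasser, K.~Worthmann, and B.~Maschke, ``Control of port-Hamiltonian systems with minimal energy supply,'' \emph{Eur. J. Control}, vol.~62, pp.~33--40, 2021.

\bibitem{Romer2019}
A.~Romer, J.~Berberich, J.~K\"ohler, and F.~Allg\"ower, ``One-shot verification of dissipativity properties from input--output data,'' \emph{IEEE Control Syst. Lett.}, vol.~3, no.~3, pp.~709--714, 2019.

\bibitem{Slemrod1989}
M.~Slemrod, ``Feedback stabilization of a linear control system in Hilbert space with an a priori bounded control,'' \emph{Math. Control Signals Syst.}, vol.~2, pp.~265--285, 1989.

\bibitem{Datko1988}
R.~Datko, ``Not all feedback stabilized hyperbolic systems are robust with respect to small time delays in their feedbacks,'' \emph{SIAM J. Control Optim.}, vol.~26, no.~3, pp.~697--713, 1988.

\bibitem{Colgate1997}
J.~E. Colgate and G.~G. Schenkel, ``Passivity of a class of sampled-data systems: Application to haptic interfaces,'' \emph{J. Robot. Syst.}, vol.~14, no.~1, pp.~37--47, 1997.

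\bibitem{Goodwin1980}
G.~C. Goodwin, P.~J. Ramadge, and P.~E. Caines, ``Discrete-time multivariable adaptive control,'' \emph{IEEE Trans. Autom. Control}, vol.~25, no.~3, pp.~449--456, 1980.

\bibitem{Zhang1987}
C.~Zhang and R.~J. Evans, ``Amplitude constrained adaptive control,'' \emph{Int. J. Control}, vol.~46, no.~1, pp.~53--64, 1987.

\bibitem{Martensson1985}
B.~M{\aa}rtensson, ``The order of any stabilizing regulator is sufficient a priori information for adaptive stabilization,'' \emph{Syst. Control Lett.}, vol.~6, no.~2, pp.~87--91, 1985.

\bibitem{Logemann1992}
H.~Logemann and B.~M{\aa}rtensson, ``Adaptive stabilization of infinite-dimensional systems,'' \emph{IEEE Trans. Autom. Control}, vol.~37, no.~12, pp.~1869--1883, 1992.

\bibitem{Chen2021}
X.~Chen and E.~Hazan, ``Black-box control for linear dynamical systems,'' in \emph{Proc. Conf. Learning Theory}, 2021, pp.~1114--1143.

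\bibitem{Ghai2021}
X.~Chen, U.~Ghai, E.~Hazan, and A.~Megretski, ``Robust online control with model misspecification,'' arXiv:2107.07732, 2021.

\bibitem{Marsden2025}
A.~Marsden and E.~Hazan, ``Universal sequence preconditioning,'' arXiv:2502.06545, 2025.

\bibitem{Marsden2026}
A.~Marsden and E.~Hazan, ``The power of second order methods for sequence preconditioning,'' arXiv:2605.08390, 2026.

\bibitem{GoodwinSin1984}
G.~C. Goodwin and K.~S. Sin, \emph{Adaptive Filtering Prediction and Control}. Prentice-Hall, 1984.

\bibitem{Hazan2007}
E.~Hazan, A.~Agarwal, and S.~Kale, ``Logarithmic regret algorithms for online convex optimization,'' \emph{Mach. Learn.}, vol.~69, pp.~169--192, 2007.

\bibitem{Cioffi1984}
J.~M. Cioffi and T.~Kailath, ``Fast, recursive-least-squares transversal filters for adaptive filtering,'' \emph{IEEE Trans. Acoust., Speech, Signal Process.}, vol.~32, no.~2, pp.~304--337, 1984.

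\bibitem{Raff2007}
T.~Raff, C.~Ebenbauer, and F.~Allg\"ower, ``Nonlinear model predictive control: A passivity-based approach,'' in \emph{Assessment and Future Directions of Nonlinear Model Predictive Control}. Springer, 2007, pp.~151--162.

\bibitem{Hannaford2002}
B.~Hannaford and J.-H. Ryu, ``Time-domain passivity control of haptic interfaces,'' \emph{IEEE Trans. Robot. Autom.}, vol.~18, no.~1, pp.~1--10, 2002.

\end{thebibliography}
\end{document}
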